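# Coupling Detects Stationarity of Small-Stepsize SGD on Generic Dissipative Non-convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence diagnostic of Li and Xie runs two copies of constant-stepsize Stochastic Gradient Descent (SGD) on the same data and waits for them to meet. Its analysis requires strong convexity. We justify this approach for objectives with many local minima. We assume a compact family of smooth, dissipative sample losses, nondegenerate critical points, and a condition on the gradient noise at the saddle points. The last two assumptions are generic for any finite dataset with at least two samples. For every sufficiently small stepsize $\gamma$, we prove that two coupled runs almost surely coalesce if and only if they have the same long-run distribution. When the stationary law is unique, the coupling time is $t_{\rm mix}^{1+o(1)}$ as $\gamma\to0$, even when the mixing time $t_{\rm mix}$ is exponentially large. In that case one coupled run, with a copy started in each basin, estimates $\log t_{\rm mix}$ consistently. A symmetric example shows that the noise condition cannot be omitted.

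## 1 Introduction

SGD minimizes $f(\theta)=\mathbb E F(\theta,\xi)$ through the recursion

$$\theta_{k+1}=\theta_k-\gamma\nabla F(\theta_k,\xi_k),\tag{1}$$

where $\xi_k$ is a random data point or minibatch. For a constant stepsize $\gamma$, the iterates form a Markov chain (Dieuleveut, Durmus, and Bach 2020). Once this chain is stationary, further steps at the same $\gamma$ bring no improvement, and the stepsize should be reduced.

Tests for this moment go back to Pflug (1983). Later work examined products of successive gradients (Chee and Toulis 2018) and the distance from the initial point (Pesme, Dieuleveut, and Flammarion 2020). Li and Xie (2024) proposed running two sequences on the same samples and monitoring their difference $D_k=\theta_k^{(1)}-\theta_k^{(2)}$. Coupled chains are used similarly in Monte Carlo simulation (Johnson 1996; Propp and Wilson 1996). Li and Xie analyze strongly convex objectives and leave dissipative non-convex objectives as an open direction.

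With several minima, the difficulty is to show that the test fires at all. Coalescence implies mixing, but the converse can fail: two runs may each visit every minimum and never be near the same one together. Even couplings that succeed can be exponentially slower than mixing (Kumar and Ramesh 2001).

Work on non-convex SGD as a Markov chain has concentrated on the law of one run. Yu et al. (2021) prove ergodicity under a minorization condition on the noise. Shirokoff and Zaleski (2024) treat separable losses and show that several stationary laws can coexist. Azizian et al. (2024) describe these laws by large deviations.

The results closest to ours concern synchronization by noise. Martinelli and Scoppola (1988), Tearne (2008), and Flandoli, Gess, and Scheutzow (2017) prove synchronization for classes of differential equations with nondegenerate additive Brownian noise. The last paper leaves its transitivity hypothesis open for degenerate or multiplicative noise, and degenerate noise can fail to synchronize (Vorkastner 2018). For general random maps, a negative Lyapunov exponent makes *nearby* points coalesce (Le Jan 1987; Malicet 2017; Barrientos and Malicet 2024). Global criteria assume in addition that any two points can be brought together (Newman 2018). That property is the main issue for minibatch noise, which is bounded, depends on the state, and may have low rank.

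In this paper we derive it from a condition that involves only the saddle points. All our results concern small stepsizes and use the smoothness, dissipativity and nondegeneracy assumptions of Section 2. First, coupled runs coalesce exactly when their long-run distributions agree (Theorem 1). Second, within each ergodic class the coupling time exceeds the mixing time by at most a factor $e^{o(1/\gamma)}$ (Theorem 2). Third, if the stationary law is unique and every basin receives a copy, the observed stopping time of the diagnostic is $t_{\rm mix}^{1+o(1)}$ in probability (Theorem 3). Finally, we show that a symmetry of the sample losses can prevent coalescence, and we prove a version of the first result modulo symmetry.

The proof never computes a barrier height or a stationary weight. If some runs cannot be merged, the noise must permute them among groups of minima. A permutation cannot change at exactly one point, so whenever one run changes group, another must do so at the same moment. We show that an arbitrarily small reweighting of the data breaks this coincidence.

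## 2 Preliminaries

Write $\Phi_k$ for the random map $\theta_0\mapsto\theta_k$ defined by (1), and $P^k(x,\cdot)$ for the law of $\Phi_kx$. Coupled runs are images of different points under the same $\Phi_k$. Wasserstein distances are denoted by $W_1$ and $W_2$.

**Assumption 1 (Smoothness).** The $\xi_k$ are i.i.d., and their law has full support on a compact metric space $\Xi$. Each $F(\cdot,\xi)$ is $C^2$ on $\mathbb R^d$, and $F,\nabla F,\nabla^2F$ are jointly continuous.

This covers finite datasets with independently drawn minibatches. No noise density is required.

**Assumption 2 (Dissipativity).** For some $R>0$, we have $\langle\nabla F(\theta,\xi),\theta\rangle>0$ whenever $\|\theta\|=R$ and $\xi\in\Xi$.

This holds for uniformly Lipschitz losses with weight decay. All runs start in $K=\{\|\theta\|\le R\}$. Let $G$ and $L$ bound $\|\nabla F\|$ and $\|\nabla^2F\|$ on $K\times\Xi$. For small $\gamma$, a step taken near $\partial K$ decreases the norm, so runs stay in $K$. Each step multiplies distances by a factor in $[1-\gamma L,1+\gamma L]$.

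**Assumption 3 (Nondegeneracy).** The Hessian $H_s=\nabla^2f(s)$ is invertible at every critical point $s\in K$ of $f$.

There are then finitely many critical points. Let $M$ be the set of local minima, and call the other critical points *saddles*. An *escape direction* at a saddle $s$ is a vector $v\ne0$ with $H_sv=\lambda v$ for some $\lambda<0$. Its *signature* is the pair consisting of $\lambda$ and the function $\xi\mapsto\langle v,\nabla F(s,\xi)\rangle$.

**Assumption 4 (Noise at saddles).**
(a) The function in a signature is never identically zero.
(b) Escape directions at different saddles have different signatures.

Part (a) is of the type used to prove escape from saddles (Pemantle 1990; Daneshmand et al. 2018). Part (b) holds automatically if no two saddles share a negative eigenvalue.

**Proposition 1.** *Let $\Xi$ be finite with at least two elements. Among the families in $C^2(K)^\Xi$ that satisfy Assumption 2, those satisfying Assumptions 3 and 4 contain an open dense set.*

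The results of this section are proved in the Appendix. Throughout, $c,C>0$ are constants independent of $\gamma$, and $o(1)$ refers to $\gamma\to0$, uniformly in the initial points.

**Reweighting the data.** A *control* of duration $T$ is a piecewise continuous map $t\mapsto u(t,\cdot)$ from $[0,T]$ to $C(\Xi)$ with $u\ge-1$ and $\mathbb Eu(t,\xi)=0$. Its *cost* is $\int_0^T\mathbb Eu(t,\xi)^2dt$. Let $\Psi^u:K\to K$ be the time-$T$ map of

$$\dot x=-\mathbb E\big[(1+u(t,\xi))\nabla F(x,\xi)\big].$$

The zero control gives the gradient flow of $f$. Under this flow every $x\in K$ converges to a critical point $\omega(x)$. The *basin* of $a\in M$ is $\omega^{-1}(a)$. The next lemma is a standard change-of-measure estimate (cf. Freidlin and Wentzell 2012).

**Lemma 1.** *Under Assumptions 1–2, fix $\eta>0$ and a control $u$ of duration $T$ and cost less than $\delta$. For small $\gamma$,*

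$$\mathbb P\Big(\sup_{x\in K}\|\Phi_{\lfloor T/\gamma\rfloor}x-\Psi^ux\|\le\eta\Big)\ge e^{-\delta/\gamma}.$$

*If $u=0$, the probability is at least $1-e^{-c/\gamma}$, with $c$ depending on $T$ and $\eta$.*

**Wells and stationary laws.** Fix a small $r>0$ such that the open balls $B(a,3r)$, $a\in M$, are disjoint subsets of $K$ on which $f$ is strongly convex. Call $U_a=B(a,r)$ the *well* of $a$, and put $U=\bigcup_aU_a$.

**Lemma 2.** *Under Assumptions 1–3 and 4(a), if $r$ is small enough, the following hold for small $\gamma$.*

1. *From any point, the mean time to enter $\bigcup_aB(a,r/2)$ is at most $C\gamma^{-1}\log(1/\gamma)$.*
2. *With probability at least $1-e^{-c/\gamma}$, we have $\Phi_kB(a,r/2)\subset U_a$ and $\Phi_kU_a\subset B(a,2r)$ for all $a\in M$ and $k\le e^{c/\gamma}$.*
3. *For each $Q\subset K$, with probability at least $1-C(\operatorname{diam}Q)^\gamma$, we have $\operatorname{diam}\Phi_kQ\le e^{-c\gamma k}$ for all $k$.*
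4. *With probability at least $1-e^{-c/\gamma}$, we have $\operatorname{diam}\Phi_kU_a\le Ce^{-c\gamma k}$ for all $a\in M$ and all $k$.*

By part 4, a well moves like a single particle, even during its later transitions. Set $n=\lceil\gamma^{-2}\rceil$. Parts 1 and 2, applied from time $k-n$ when $k\ge n$, give

$$
\begin{aligned}
\mathbb P(\Phi_kx\in U)&=1-o(1)&&(x\in K,\ k\ge n),\\
\mathbb P\big(\Phi_kx\in\textstyle\bigcup_aB(a,2r)\big)&=1-o(1)&&(x\in U,\ k\ge0),
\end{aligned}\tag{2}
$$

uniformly in $k$. Call a nonempty closed set $A\subset K$ *invariant* if every step of (1) maps it into itself. Lemma 2 lets us apply the theory of locally contracting random maps (Malicet 2017; Barrientos and Malicet 2024).

**Proposition 2.** *Under Assumptions 1–3 and 4(a), the following hold for small $\gamma$.*

1. *There are finitely many ergodic stationary laws $\pi_i$. Their supports $K_i$ are disjoint and invariant. Each support meets a well, and no well meets two supports.*
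2. *From any initial point, almost surely there is an $i$ such that $k^{-1}\sum_{l<k}\delta_{\theta_l}\to\pi_i$ weakly and $\operatorname{dist}(\theta_k,K_i)\to0$.*
3. *If an invariant set $A$ carries only one stationary law $\pi$, then $\sup_{x\in A}W_2(P^k(x,\cdot),\pi)\to0$.*

We call the random law $\pi_i$ in part 2 the *long-run distribution* of the run.

## 3 The Coupling Statistic on Non-convex Landscapes

Our first theorem identifies what the difference $D_k$ tests.

**Theorem 1 (Coalescence).** *Under Assumptions 1–4, there are $\gamma_0,c,\eta>0$ such that, for every $\gamma\le\gamma_0$ and any two initial points in $K$, the following holds almost surely.*

- *If the coupled runs have the same long-run distribution, then $\limsup_kk^{-1}\log\|D_k\|\le-c\gamma$.*
- *Otherwise, $\liminf_k\|D_k\|\ge\eta$.*

The second theorem says how long the test takes. Fix $\epsilon\in(0,r/2]$. For an invariant set $A$ carrying only one stationary law $\pi$, such as $A=K_i$, define

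$$
\begin{aligned}
t_{\rm mix}&=\min\Big\{k:\sup_{x\in A}W_2(P^k(x,\cdot),\pi)\le\epsilon\Big\},\\
t_{\rm cpl}&=\min\Big\{k:\sup_{x,y\in A}\mathbb E\|\Phi_kx-\Phi_ky\|^2\le\epsilon^2\Big\}.
\end{aligned}
$$

**Theorem 2 (Coupling time).** *Under Assumptions 1–4, uniformly over such sets $A$,*

$$t_{\rm mix}\le t_{\rm cpl}\le e^{o(1/\gamma)}(1+t_{\rm mix}).$$

*If the stationary law on $K$ is unique and $A=K$, then*

$$t_{\rm cpl}=t_{\rm mix}^{1+o(1)}.$$

*In this case $t_{\rm mix}=\gamma^{-1+o(1)}$ if $|M|=1$, and $t_{\rm mix}\ge e^{c/\gamma}$ if $|M|\ge2$.*

Assumptions 1–4 are in force for the rest of this section. We first prove a deterministic steering result, and then use it to merge the wells.

### 3.1 Steering One Run Independently of the Others

For distinct critical points, write $s\to s'$ if an orbit of the gradient flow in $K$ runs from $s$ to $s'$. Let $\succeq$ be the reflexive and transitive closure of this relation, and put

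$$\Lambda(x)=\{a\in M:\omega(x)\succeq a\}.$$

This set is nonempty, because every saddle has an outgoing orbit and $f$ decreases along it.

Let $\Pi_s$ be the orthogonal projection onto the span $E_s$ of the eigenvectors of $H_s$ with negative eigenvalues. We use three classical facts about gradient flows (Palis and de Melo 1982; see Appendix A.5).

- **(F1)** Every $x\in K$ has a neighborhood on which $\omega(x)\succeq\omega(\cdot)$.
- **(F2)** Near a critical point $s$ there is a $C^1$ map $\zeta_s$ into $E_s$, with derivative $\Pi_s$ at $s$, such that $\omega(y)=s$ if and only if $\zeta_s(y)=0$.
- **(F3)** (Inclination lemma.) Suppose a $C^1$ disc of dimension $\dim E_s$ meets the stable manifold of $s$ transversally. Then its images under the flow at large integer times come arbitrarily close to any given point of the unstable manifold of $s$.

Controls act coordinatewise on configurations $X=(x_1,\dots,x_m)\in K^m$. Write $X\rightsquigarrow Y$ if controls of arbitrarily small cost carry $X$ arbitrarily close to $Y$. This relation is transitive, by concatenation and continuity. The zero control gives $X\rightsquigarrow\omega(X)$.

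**Lemma 3 (Steering).** *For every configuration $X$ and index $j$, there are an index set $J\ni j$ and minima $b_i$, $i\notin J$, such that $X\rightsquigarrow Y^a$ for every $a\in\Lambda(x_j)$, where*

$$Y_i^a=a\quad(i\in J),\qquad Y_i^a=b_i\quad(i\notin J).$$

Thus run $j$, together with the runs that join it, can be sent to any of its possible destinations without changing the destinations of the others.

*Proof.* **Step 1: controllability.** For a continuous control $u$ of duration one, the first-order displacement of a critical point $s$ is

$$\Delta_s(u)=-\int_0^1e^{-(1-t)H_s}\,\mathbb E[u(t,\xi)\nabla F(s,\xi)]\,dt.$$

For distinct critical points $s,s'$, we claim that the linear map

$$u\mapsto\big(\Pi_s\Delta_s(u),\Pi_{s'}\Delta_{s'}(u)\big),\tag{3}$$

defined on continuous $u$ with $\mathbb Eu(t,\xi)=0$, is onto $E_s\times E_{s'}$. This is the test of Hautus (1969), which we verify directly.

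If (3) is not onto, there is a nonzero $(w,w')\in E_s\times E_{s'}$ such that

$$g(t,\xi)=\langle e^{-(1-t)H_s}w,\nabla F(s,\xi)\rangle+\langle e^{-(1-t)H_{s'}}w',\nabla F(s',\xi)\rangle$$

is orthogonal to every such $u$. Since $g$ is continuous and has mean zero, taking $u=g$ gives $g\equiv0$. Expand $w$ and $w'$ in eigenspaces. Distinct exponentials are linearly independent, so for some $\lambda<0$ the components $(w_\lambda,w'_\lambda)\ne0$ satisfy

$$\langle w_\lambda,\nabla F(s,\xi)\rangle=\langle-w'_\lambda,\nabla F(s',\xi)\rangle\quad\text{for all }\xi.$$

This contradicts Assumption 4(a) if one component is zero, and 4(b) otherwise.

**Step 2: moving the other runs to minima.** Let $s=\omega(x_j)$. Among the finitely many configurations $Y$ of critical points with $X\rightsquigarrow Y$ and $y_j=s$, choose one that minimizes $\sum_if(y_i)$. Suppose some $y_i$ is a saddle $s'\ne s$.

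Restrict (3) to a finite-dimensional space on which it is an isomorphism. On that space,

$$u\mapsto\big(\zeta_s(\Psi^us),\zeta_{s'}(\Psi^us')\big)$$

is a local $C^1$ diffeomorphism at zero. Hence there are controls $u_l\to0$ for which the first component vanishes and the second does not. Along a subsequence, $\omega(\Psi^{u_l}Y)$ equals a fixed configuration $Y'$, and so $Y\rightsquigarrow Y'$.

By (F2), $y'_j=s$ and $y'_i\ne s'$. By (F1), $y_h\succeq y'_h$ for every index $h$. The sum of the values of $f$ has strictly decreased, which is a contradiction. Thus every $y_i$ is either $s$ or a minimum. Put $J=\{i:y_i=s\}$, and $b_i=y_i$ for $i\notin J$.

**Step 3: choosing the destination.** Suppose $s\to s_1$, and let $z$ lie on a connecting orbit. By Step 1, there is a space of controls on which $\Pi_s\Delta_s$ is an isomorphism onto $E_s$. As $u$ ranges over any sufficiently small ball around zero in that space, $\Psi^us$ traces a disc transverse to the stable manifold of $s$, and each $\Psi^ub_i$ stays in its well.

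Now apply the zero control for a long time. By (F3), a suitable $u$ brings the coordinates in $J$ arbitrarily close to $z$, while the others return to the $b_i$. Since $\omega(z)=s_1$, transitivity lets us replace $s$ by $s_1$ on $J$. Repeat this along a chain of connecting orbits from $s$ to $a$. ∎

The case $m=1$ has a uniform consequence. Cover $K$ by finitely many open sets, each carried into some $B(a,r/4)$ by a control of cost less than $\delta$. Taking a Lebesgue number of the cover and applying Lemma 1 gives the following.

**Lemma 4.** *For every $\delta>0$ there are $\eta,T>0$ such that, for small $\gamma$ and every $Q\subset K$ of diameter at most $\eta$, some $a\in M$ and $k\le T/\gamma$ satisfy $\mathbb P(\Phi_kQ\subset B(a,r/2))\ge e^{-\delta/\gamma}$.*

### 3.2 Merging the Wells

The main step turns a statement about the laws of single runs into a statement about their joint motion.

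**Proposition 3.** *For every $\delta>0$, the following holds for all sufficiently small $\gamma$. Let $A$ be invariant, and let $t\ge0$ be an integer such that*

$$W_1(P^t(x,\cdot),P^t(y,\cdot))\le r\qquad(x,y\in A).\tag{4}$$

*Then, with probability at least $e^{-\delta/\gamma}$, some $\Phi_k$ with $k\le e^{\delta/\gamma}(1+t)$ maps all the wells that meet $A$ into a single well.*

*Proof.* Suppose the statement fails along a sequence $\gamma\to0$, with $A$ and $t$ depending on $\gamma$. Passing to a subsequence, assume that $M'=\{a:U_a\cap A\ne\emptyset\}$ is fixed. It is nonempty by Lemma 2(1).

**Step 1: a semigroup of maps on the wells.** For $\varphi:M'\to M'$, let $\tau_\varphi$ be the first $k\ge0$ with $\Phi_kU_a\subset U_{\varphi(a)}$ for all $a\in M'$. Define

$$\kappa_\gamma(\varphi)=\inf\Big\{\alpha>0:\mathbb P\big(\tau_\varphi\le e^{\alpha/\gamma}(1+t)\big)\ge e^{-\alpha/\gamma}\Big\}.$$

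Along a further subsequence, each $\kappa_\gamma(\varphi)$ has a limit $\kappa(\varphi)\in[0,\infty]$. The samples after a stopping time are again i.i.d., so

$$\kappa_\gamma(\varphi'\circ\varphi)\le\kappa_\gamma(\varphi')+\kappa_\gamma(\varphi)+\gamma\log2.$$

Hence $\mathcal S=\{\varphi:\kappa(\varphi)=0\}$ is closed under composition. It contains the identity. By our supposition, it contains no constant map.

As in the theory of synchronizing automata (Friedman 1990), choose $e\in\mathcal S$ whose image $I$ is as small as possible. Replacing $e$ by a power, assume $e\circ e=e$. Then $|I|\ge2$, and $e$ fixes each point of $I$. For $\varphi\in\mathcal S$, the image of $e\circ\varphi\circ e$ cannot be smaller than $I$. Therefore

$$e\circ\varphi\ \text{ permutes }I\qquad(\varphi\in\mathcal S).\tag{5}$$

**Step 2: coloring the landscape.** Give each $a\in M'$ the color $e(a)$, and give all other minima one additional color. Let $O_i$ be the set of $x\in K$ for which every minimum in $\Lambda(x)$ has color $i$. These sets are disjoint, and they are open in $K$ by (F1). Their complement $Z$ is compact. Each ball $B(a,2r)$ lies in the set indexed by the color of $a$. None of these sets depends on $\gamma$.

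Fix $\alpha>0$ with $3\alpha$ smaller than the constant $c$ of Lemma 2(4). Consider a configuration $X\in K^{M'}$ with $x_j\in Z$ for some $j\in I$. Then $\Lambda(x_j)$ contains minima $a,a'$ of different colors. Lemma 3 gives a set $J\ni j$ and maps $\varphi,\varphi':M'\to M$ with

$$\varphi=\varphi'\text{ off }J,\qquad\varphi\equiv a\text{ on }J,\qquad\varphi'\equiv a'\text{ on }J.\tag{6}$$

It also gives two controls of cost less than $\alpha$ that carry a neighborhood of $X$ into $\prod_bB(\varphi(b),r/4)$ and $\prod_bB(\varphi'(b),r/4)$, respectively. Append zero controls until the durations $T$ satisfy $Ce^{-c(T-1)}\le r/2$, with the constants of Lemma 2(4).

The set of these configurations is compact, so finitely many of the neighborhoods, $V_1,\dots,V_m$, cover it. For some $\eta>0$, their union contains every configuration that has $\operatorname{dist}(x_j,Z)\le\eta$ for some $j\in I$.

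**Step 3: mixing forces a visit to these neighborhoods.** Choose $x_b\in A\cap U_b$ for each $b\in M'$. Put $X_k=(\Phi_kx_b)_{b\in M'}$, and let $\sigma$ be the first time that $X_k\in\bigcup_lV_l$.

For $j\in I$, the run from $x_j$ starts in $O_j$. Before time $\sigma$ it is farther than $\eta$ from $Z$. Once $\gamma G<\eta$, the segment to its next position avoids $Z$, so by connectedness the run stays in $O_j$.

Take distinct $j,j'\in I$. Let $g$ be the distance to the union of the balls $B(a,2r)$ of color $j$, truncated at $2r$. By (2), outside an event of probability $p\le\mathbb P(\sigma\le t)+o(1)$, we have $g(\Phi_tx_j)=0$ and $g(\Phi_tx_{j'})=2r$. Since $g$ is 1-Lipschitz, (4) gives $r\ge2r-4rp$. Thus $\mathbb P(\sigma\le t)\ge1/5$ for small $\gamma$. For some fixed $l$ and infinitely many $\gamma$ in our sequence,

$$\mathbb P(\sigma\le t,\ X_\sigma\in V_l)\ge\frac1{5m}.$$

**Step 4: two permutations that differ at one point.** Let $\varphi,\varphi'$ be the maps attached to $V_l$, and apply Lemma 1 to the first control from time $\sigma$. With probability at least $e^{-\alpha/\gamma}/(5m)$, we have $\sigma\le t$ and

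$$\Phi_kx_b\in B(\varphi(b),r/2)\quad(b\in M'),\qquad k=\sigma+\lfloor T/\gamma\rfloor.$$

Since $A$ is invariant, $\varphi$ takes values in $M'$. Now remove the exceptional event of Lemma 2(4). The remaining event has probability at least $e^{-2\alpha/\gamma}$, and on it $\Phi_kU_b\subset U_{\varphi(b)}$ for all $b\in M'$. Hence $\kappa(\varphi)\le2\alpha$. The second control gives $\kappa(\varphi')\le2\alpha$ in the same way.

Let $\alpha\to0$. There are finitely many possible tuples $(j,J,\varphi,\varphi')$, so one of them occurs for arbitrarily small $\alpha$. Its two maps belong to $\mathcal S$ and satisfy (6) with $e(a)\ne e(a')$.

By (5), $\varphi$ is injective on $I$. As it is constant on $J$, we get $J\cap I=\{j\}$. Therefore $e\circ\varphi$ and $e\circ\varphi'$ are permutations of $I$ that differ only at $j$. This is impossible. ∎

### 3.3 From Merging to Coalescence

**Lemma 5.** *Fix $N\ge2$, and let $A$ be invariant. Suppose that, with probability at least $p>0$, some $\Phi_k$ with $k\le\ell$ maps all wells meeting $A$ into one well. For small $\gamma$, any $N$ coupled runs started in $A$ almost surely occupy a common well at some time. Moreover, at time*

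$$k_*=\lceil(n+\ell)/(\gamma p)\rceil$$

*they are within $Ce^{-c/\gamma}$ of one another with probability $1-o(1)$, uniformly in $A,p,\ell$.*

*Proof.* By (2), after $n$ steps all $N$ runs are in wells with probability at least $1/2$. These wells meet $A$. Thus each stretch of $n+\lfloor\ell\rfloor$ steps brings the runs to a common well with conditional probability at least $p/2$. The first such time has mean at most $2(n+\ell)/p$, so it exceeds $k_*/2$ with probability at most $4\gamma$. Apply Lemma 2(4) from that time. ∎

*Proof of Theorem 1.* Let $\mathcal C$ be the event $\limsup_kk^{-1}\log\|D_k\|\le-c\gamma$, with $c$ as in Lemma 2. Let $p(x,y)$ be its probability for initial points $x,y$.

By Proposition 2(3), condition (4) holds on $K_i$ for some $t$. Proposition 3 with $\delta=1$, Lemma 5 and Lemma 2(4) give $p\ge1/2$ on $K_i\times K_i$. By Lemma 2(3) and the triangle inequality, $p\ge1/4$ on a neighborhood of $K_i\times K_i$.

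If both runs have long-run distribution $\pi_i$, the pair eventually stays in that neighborhood. The event $\mathcal C$ is invariant under time shifts, so Lévy's zero–one law gives

$$p(\theta_k^{(1)},\theta_k^{(2)})\to\mathbf 1_{\mathcal C}\quad\text{almost surely}.$$

This proves the first assertion.

No well meets two supports. By Lemma 4 with $\delta=1$, different supports are therefore at distance at least $\eta$, where $\eta$ does not depend on $\gamma$. The second assertion follows from Proposition 2(2). ∎

*Proof of Theorem 2.* Drawing $y$ from $\pi$ shows that $t_{\rm mix}\le t_{\rm cpl}$. Condition (4) holds with $t=t_{\rm mix}$, since $2\epsilon\le r$. For every $\delta>0$ and small $\gamma$, Proposition 3 and Lemma 5 give

$$t_{\rm cpl}\le k_*\le e^{3\delta/\gamma}(1+t_{\rm mix}).$$

Now let $A=K$. If $|M|\ge2$, start two runs at different minima. By Lemma 2(2), their laws are at $W_1$ distance at least $3r>2\epsilon$ up to time $e^{c/\gamma}$. Hence $t_{\rm mix}\ge e^{c/\gamma}$, and $e^{o(1/\gamma)}=t_{\rm mix}^{o(1)}$.

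If $|M|=1$, runs from antipodal points of $\partial K$ have laws at $W_1$ distance at least $2R-2k\gamma G$ at time $k$. Hence $t_{\rm mix}\ge c/\gamma$. Put $k_1=\lceil\gamma^{-1}\log^2(1/\gamma)\rceil$. By Lemma 2, with probability $1-o(1)$, any fixed number of runs are all in the well at time $k_1$, and are within $C\exp(-c\log^2(1/\gamma))$ of one another at time $2k_1$. Thus $t_{\rm cpl}\le2k_1$. ∎

### 3.4 A Diagnostic from One Coupled Run

Theorem 2 concerns expectations, whereas an algorithm observes one trajectory. Algorithm 1 applies the ratio statistic of Li and Xie to several copies. Its threshold is a power of $\gamma$, as in their adaptive variant.

> **Algorithm 1: One epoch with stepsize $\gamma$**
>
> **Input:** current iterate $\theta\in K$; distinct probe points $\theta_0^{(1)},\dots,\theta_0^{(N)}\in K$, with $N\ge2$.
> **Parameters:** $\beta,q,\alpha>0$.
>
> 1. Update $\theta$ and all probes by (1), using the same samples.
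> 2. Let $\tau$ be the first $k$ at which
> $$\max_{l\ge2}\frac{\|\theta_k^{(l)}-\theta_k^{(1)}\|^2}{\|\theta_0^{(l)}-\theta_0^{(1)}\|^2}\le\beta\gamma^q.$$
> 3. Update $\theta$ for $\lceil\tau^{1+\alpha}\rceil$ further steps, and then reduce $\gamma$.

**Theorem 3 (Diagnostic).** *Suppose Assumptions 1–4 hold and the stationary law $\pi$ on $K$ is unique for small $\gamma$. Fix the parameters and the probe points, with at least one probe in every basin. Then, with $A=K$,*

$$\frac{\log\tau}{\log t_{\rm mix}}\longrightarrow1\quad\text{in probability as }\gamma\to0.$$

*Consequently, with probability tending to one, the final iterate has a conditional law, given the first $\tau$ samples, within $\epsilon$ of $\pi$ in $W_2$.*

*Proof.* The proof of Theorem 2, applied to $N$ runs, shows that $\mathbb P(\tau\le t_{\rm mix}^{1+\nu})\to1$ for every $\nu>0$. Also, $(1-\gamma L)^{2\tau}\le\beta\gamma^q$, so $\gamma\tau\to\infty$ deterministically. This proves the limit when $|M|=1$.

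Let $|M|\ge2$. Suppose that $\mathbb P(\tau\le t_{\rm mix}^{1-\nu})\ge p$ along a sequence $\gamma\to0$, for some $\nu,p\in(0,1)$. By Lemma 1, there is a fixed $T_0$ such that, with probability $1-o(1)$, every well contains a probe at time $k_0=\lfloor T_0/\gamma\rfloor<\tau$.

Fix a small $\delta>0$. At time $\tau$ the probes have diameter $o(1)$. Lemma 4 brings them into one ball $B(a,r/2)$ within $T/\gamma$ more steps, with conditional probability at least $e^{-\delta/\gamma}$. Apply Lemma 2(4) from time $k_0$, noting that $\gamma(\tau-k_0)\to\infty$. With probability at least

$$\tfrac p2e^{-\delta/\gamma}-e^{-c/\gamma}\ge e^{-2\delta/\gamma},$$

the updates after time $k_0$ map all wells into $U_a$ within $t_{\rm mix}^{1-\nu}+T/\gamma$ steps. Lemma 5 now gives

$$t_{\rm mix}\le t_{\rm cpl}\le e^{3\delta/\gamma}t_{\rm mix}^{1-\nu}.$$

For small $\delta$, this contradicts $t_{\rm mix}\ge e^{c/\gamma}$.

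Finally, $\sup_xW_2(P^k(x,\cdot),\pi)$ is nonincreasing in $k$, by convexity of $W_2^2$. The last assertion follows because $\mathbb P(\tau^{1+\alpha}\ge t_{\rm mix})\to1$. ∎

Independent uniform probes miss some basin with probability at most $|M|(1-v)^N$, where $v$ is the smallest volume fraction of a basin. Some condition on the probes is necessary. If they all start in one basin, Lemmas 1 and 2 give $\tau=O(\gamma^{-1}\log(1/\gamma))$ with probability tending to one, however large $t_{\rm mix}$ is.

For a finite dataset, the stationary law is unique for small $\gamma$ if, for example, some convex combination of the sample losses has only one critical point in $K$. The corresponding constant control shrinks $K$ to arbitrarily small diameter. By Lemmas 1 and 4, all supports then meet a common well.

## 4 The Role of Symmetry

Assumption 4(b) was used only to control two saddles separately. Without it, Theorem 1 is false.

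**Proposition 4.** *There is a problem with $d=2$ and four samples that satisfies Assumptions 1–3 and 4(a), and for which, at every small $\gamma$, two coupled runs have the same long-run distribution and satisfy $\inf_k\|D_k\|\ge\sqrt6$.*

*Proof.* Let $\xi$ be uniform on $\{(\pm1,0),(0,\pm1)\}$. Set $\varepsilon=1/100$, $V'(y)=(y-1)(y-2)$, and

$$F(\theta,\xi)=\tfrac12V(\|\theta\|^2)+\frac\varepsilon2\,\theta^\top\begin{pmatrix}1+4\xi_1&4\xi_2\\4\xi_2&-1-4\xi_1\end{pmatrix}\theta.$$

The matrix has norm at most $5$. Since $V'(4)=6$ and $V'(3/2)=-1/4$, Assumption 2 holds with $R=2$, and the annulus $A=\{3/2\le\|\theta\|^2\le4\}$ is invariant for small $\gamma$.

The origin is a nondegenerate minimum. With $y=\|\theta\|^2$, the other critical points lie on the first axis where $V'(y)=-\varepsilon$, and on the second where $V'(y)=\varepsilon$. Their radial eigenvalue is $2yV''(y)\ne0$. Their tangential eigenvalue is $-2\varepsilon$ on the first axis and $2\varepsilon$ on the second. At each of them the sample gradients span $\mathbb R^2$. Thus Assumptions 3 and 4(a) hold, and $A$ contains exactly two minima $\pm a$, on the second axis.

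For $0\le t\le2\pi/\varepsilon$, use the control $u=\frac12\big((\cos\varepsilon t-1)\xi_1+(\sin\varepsilon t)\xi_2\big)$. The polar angle then satisfies $\dot\vartheta=\varepsilon\sin(2\vartheta-\varepsilon t)$. Starting from $\vartheta=\pi/2$, the quantity $\chi=2\vartheta-\varepsilon t-\pi$ obeys $\dot\chi=-\varepsilon(1+2\sin\chi)$, and so stays in $[-\pi/6,0]$. The control therefore carries $a$ into the basin of $-a$.

With long zero controls before and after it, it carries $U_a$ into $B(-a,r/2)$, and likewise with the signs reversed. By Lemma 1, every support in $A$ meets both wells. By Proposition 2, $A$ carries only one stationary law. However, the update is odd in $\theta$, so runs started at $x$ and $-x$ in $A$ remain antipodal. ∎

Multi-point attractors caused by symmetry are familiar in random dynamics; see Shalova (2026) for recent examples. Our argument still applies after symmetric points are identified.

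**Theorem 4 (Coalescence modulo symmetry).** *Let $\Gamma$ be a finite group of orthogonal matrices with $F(g\theta,\xi)=F(\theta,\xi)$ for $g\in\Gamma$. Suppose Assumptions 1–3 and 4(a) hold, and that 4(b) holds for saddles in different $\Gamma$-orbits. Then, for small $\gamma$,*

$$\limsup_k\frac1k\log\min_{g\in\Gamma}\|\theta_k^{(1)}-g\theta_k^{(2)}\|\le-c\gamma$$

*almost surely on the event that the two long-run distributions are images of each other under $\Gamma$.*

*Proof.* The maps $\Phi_k$, $\Psi^u$ and $\omega$ commute with $\Gamma$. The results of Section 2 do not use 4(b). Three changes to Section 3 suffice.

In Lemma 3, apply Step 2 only to saddles outside $\Gamma s$, and take $J=\{i:y_i\in\Gamma s\}$. If $y_i=g_is$, Step 3 sends that coordinate to $g_ia$. The lemma therefore holds for orbits of minima.

In Proposition 3, let $M'$ consist of the orbits that have a well meeting $A$. Replace each well by the union of the wells in its orbit, and color minima through their orbits. If one well is mapped into another, equivariance gives the same inclusion for the two unions. The four steps then show that all wells meeting $A$ are mapped into one such union.

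In the proof of Theorem 1, define $\mathcal C$ using the distance modulo $\Gamma$. Repeated trials, as in Lemma 5, bring two runs in $K_i$ to wells of the same orbit. Lemma 2(4) then applies to $\theta_k^{(1)}$ and a suitable $g\theta_k^{(2)}$. Hence $p\ge1/2$ on $K_i\times K_i$, and by equivariance on every $K_i\times gK_i$. Lemma 2(3) and Lévy's law conclude the proof as before. ∎

## 5 Conclusion and Future Work

For small stepsizes on generic smooth dissipative problems, sharing the data makes two SGD runs coalesce whenever their long-run distributions agree. When the stationary law is unique, the waiting time matches the mixing time on the logarithmic scale. The long wait in a landscape with several minima is thus a property of SGD itself, and the diagnostic adds only a subexponential factor to it.

The compactness argument gives no explicit value for $\gamma_0$ and no rate for the $o(1)$ terms. It is open whether $t_{\rm cpl}\le Ct_{\rm mix}$ under our assumptions. Our results also do not cover manifolds of minima, or networks with saddles at which two neurons coincide and the noise vanishes in the direction that separates them. Extending Theorem 4 to such saddles would be a step toward explaining the behavior of the diagnostic on neural networks.

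## Appendix A: Proofs

### A.1 Proof of Proposition 1

Consider the families that satisfy Assumptions 3 and 4(a), and whose negative Hessian eigenvalues at all saddles are simple and pairwise distinct. They satisfy 4(b). They form an open set, because nondegenerate critical points and simple eigenpairs vary continuously.

For density, make three successive small perturbations. First, add the same linear function to every loss, so that Assumption 3 holds by Sard's theorem. Second, add to every loss the same quadratic forms, centered at the saddles and multiplied by cutoff functions. This preserves the critical points and makes the eigenvalues simple and distinct. Third, add $\langle w,\theta\rangle$ to one loss and subtract a multiple of it from another, so that $f$ is unchanged. Assumption 4(a) then holds for every $w$ outside finitely many affine hyperplanes. ∎

### A.2 Proof of Lemma 1

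Under a new law $\widetilde{\mathbb P}$, let the $\xi_k$ be independent with densities $1+u(\gamma k,\cdot)$. Then (1) is the Euler scheme for the controlled equation, plus $\gamma$ times bounded martingale differences. By the maximal Azuma–Hoeffding inequality and Gronwall's lemma, a given initial point ends within $\eta/2$ of its image under $\Psi^u$, except with probability $Ce^{-c/\gamma}$.

Both maps are $e^{LT}$-Lipschitz. A union bound over a finite net of $K$ shows that the event $\mathcal E$ in the lemma satisfies $\widetilde{\mathbb P}(\mathcal E)\ge1-e^{-c/\gamma}$, after decreasing $c$. This proves the case $u=0$. In general, Cauchy–Schwarz gives

$$\widetilde{\mathbb P}(\mathcal E)^2\le\mathbb P(\mathcal E)\prod_k\big(1+\mathbb Eu(\gamma k,\xi)^2\big)\le\mathbb P(\mathcal E)\,e^{(\operatorname{cost}(u)+o(1))/\gamma}.\qquad∎$$

### A.3 Proof of Lemma 2

**Part 1.** We first bound the time spent near a saddle $s$. Put $z=\theta-s$ and

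$$V(z)=\|\Pi_sz\|^2-\alpha\|z-\Pi_sz\|^2.$$

By Assumption 4(a), we can choose $\alpha\in(0,1]$ with $\mathbb EV(\nabla F(s,\xi))>0$. The increment of $V$ in one step is

$$\Delta=-\gamma\langle\nabla V(z),\nabla F(\theta,\xi)\rangle+\gamma^2V(\nabla F(\theta,\xi)).$$

We have $-\langle\nabla V(z),H_sz\rangle\ge c\|z\|^2$. Hence, on a sufficiently small ball $B(s,\rho)$,

$$\mathbb E\Delta\ge c\gamma(\|z\|^2+\gamma),\qquad\Delta^2\le C\gamma^2(\|z\|^2+\gamma).$$

Let $\psi(y)=\operatorname{sgn}(y)\log(1+|y|/(\nu\gamma))$ for a large constant $\nu\ge1$. Then $\psi'(y)=(\nu\gamma+|y|)^{-1}$, and $|\psi''|=\psi'^2$ away from zero. Since $|\Delta|\le\nu\gamma/2$, we have $|\psi''|\le4\psi'(V)^2$ between $V$ and $V+\Delta$. Taylor's formula and $|V|\le\|z\|^2$ give

$$\mathbb E\psi(V+\Delta)-\psi(V)\ge\Big(c-\frac{2C}\nu\Big)\gamma\,\frac{\|z\|^2+\gamma}{\nu\gamma+|V|}\ge\frac{c\gamma}{2\nu}.$$

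As $|\psi(V)|\le C\log(1/\gamma)$, optional stopping bounds the mean exit time from $B(s,\rho)$ by $C\gamma^{-1}\log(1/\gamma)$.

Choose $\rho$ so that these balls are disjoint. Let $\tau$ be the entrance time in part 1, truncated at an arbitrary deterministic time. Let $N_{\rm out}$ count the times $k<\tau$ at which $\theta_k$ lies outside all the saddle balls $B(s,\rho/2)$. At those times $\|\nabla f(\theta_k)\|\ge c$. Summing the descent inequality

$$\mathbb E[f(\theta_{k+1})\mid\theta_k]\le f(\theta_k)-\gamma\|\nabla f(\theta_k)\|^2+\tfrac12LG^2\gamma^2$$

gives $\gamma\,\mathbb EN_{\rm out}\le C(1+\gamma^2\mathbb E\tau)$.

A *visit* begins on entering some $B(s,\rho/2)$ and lasts until the run leaves $B(s,\rho)$. Each visit completed by time $\tau$ contributes at least $c/\gamma$ to $N_{\rm out}$. Thus at most $1+C\gamma N_{\rm out}$ visits begin before $\tau$. Every time not counted by $N_{\rm out}$ belongs to a visit, so the strong Markov property yields

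$$\mathbb E\tau\le C\gamma^{-1}\log(1/\gamma)\,(1+\gamma^2\mathbb E\tau).$$

For small $\gamma$, absorb the last term into the left side and remove the truncation.

**Part 2.** Choose $\mu>0$ such that all eigenvalues of $H_a$, $a\in M$, are at least $2\mu$. Split time into blocks of $m=\lfloor h/\gamma\rfloor$ steps, where $h\le r/(4G)$ is a small constant. Call a block *calm* if, for every $a\in M$, its map is $(1-\mu h)$-Lipschitz on $U_a$ and moves $a$ by at most $\mu hr/4$.

For $x\in U_a$, the iterates of the first block stay in $B(a,2r)$, and

$$D\Phi_m(x)=\mathrm{Id}-\gamma\sum_{k<m}\nabla^2F(\theta_k,\xi_k)+O(h^2).$$

Choose $r$ so that replacing each $\theta_k$ by $a$ changes this expression by at most $\mu h/4$. Then choose $h\le1/L$ so that the remainder is at most $\mu h/4$. By Hoeffding's inequality, $\gamma\sum_k\nabla^2F(a,\xi_k)$ is within $\mu h/4$ of $hH_a$, except with exponentially small probability. Since $\|\mathrm{Id}-hH_a\|\le1-2\mu h$, the Lipschitz bound follows. Lemma 1 controls the movement of $a$. A block is therefore calm with probability at least $1-e^{-2c/\gamma}$, for some $c>0$.

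A calm block maps each of $B(a,r/2)$ and $U_a$ into itself, and points move at most $r/4$ during any block. A union bound proves part 2. As long as the blocks are calm, we also have

$$\operatorname{diam}\Phi_kQ\le Ce^{-\mu\gamma k}\operatorname{diam}Q\qquad(Q\subset U_a).\tag{7}$$

**Part 3.** We use a small power of the distance, following Le Page (1982). Put $\mathsf d(Q)=(e^{1/\gamma}\operatorname{diam}Q)^\gamma$, and suppose $\mathsf d(Q)<1$.

With probability $1-o(1)$, a chosen point of $Q$ enters some $B(a,r/2)$ by time $\gamma^{-3/2}$, and the blocks covering the next $n$ steps are calm. At the entrance time, the image of $Q$ has diameter at most $\exp(-1/\gamma+L\gamma^{-1/2})<r/2$, so it lies in $U_a$. By (7), on this event $\Phi_n$ multiplies the diameter of $Q$ by at most $e^{-\mu/(2\gamma)}$. In all cases the factor is at most $e^{2L/\gamma}$. Therefore

$$\mathbb E\,\mathsf d(\Phi_nQ)\le\big(e^{-\mu/2}+o(1)e^{2L}\big)\mathsf d(Q)\le e^{-\mu/4}\mathsf d(Q).$$

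It follows that $e^{\mu j/4}\mathsf d(\Phi_{jn}Q)$, stopped when it first reaches or exceeds $e^{-2L}$, is a nonnegative supermartingale. It is ever stopped with probability at most $e^{1+2L}(\operatorname{diam}Q)^\gamma$. If it is never stopped, then for $jn\le k<(j+1)n$,

$$\operatorname{diam}\Phi_kQ\le\exp\big(-(1+\mu j/4)/\gamma\big)\le e^{-c\gamma k}.$$

When $\mathsf d(Q)\ge1$, the claimed probability bound is trivial.

**Part 4.** Let $k_0=\lceil\gamma^{-3}\rceil$. Except with probability $e^{-c/\gamma}$, (7) holds up to time $2k_0$. In particular, $(\operatorname{diam}\Phi_{k_0}U_a)^\gamma\le Ce^{-\mu/\gamma}$. Apply part 3 conditionally at time $k_0$. For $k\ge2k_0$, it bounds the diameter by $e^{-c\gamma(k-k_0)}\le e^{-c\gamma k/2}$. A union bound over the exceptional events completes the proof. ∎

### A.4 Proof of Proposition 2

We use the following result (Barrientos and Malicet 2024, Corollary I, parts (a) and (c); see also Malicet 2017, Section 4). Consider i.i.d. continuous maps of a compact metric space. Suppose every point almost surely has a neighborhood whose images have diameter tending to zero. Then:

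- There are finitely many ergodic stationary laws. Their supports are disjoint and are the minimal closed invariant sets.
- From every point, the empirical measures converge almost surely to one of these laws.
- If no two or more disjoint nonempty closed sets are mapped cyclically into one another, then $P^kg$ converges uniformly for every continuous $g$.

The hypothesis holds by Lemma 2(3). Each support meets a well by Lemma 2(1). Two points of one well coalesce with positive probability by Lemma 2(4), so they cannot belong to disjoint invariant sets. This proves part 1.

If the empirical measures converge to $\pi_i$, then $\liminf_k\operatorname{dist}(\theta_k,K_i)=0$. Apply Lemma 2(3) at the first time this distance is at most $\eta$, to the iterate and a nearest point of $K_i$. The probability that this time is finite and the distance does not tend to zero is at most $C\eta^\gamma$. Letting $\eta\to0$ proves part 2.

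Suppose that two or more disjoint nonempty closed sets were mapped cyclically. A run started in one of them enters some $B(a,r/2)$ and is still in $U_a$ one step later. Thus $U_a$ meets two different sets of the cycle. Runs from these two points stay a positive distance apart, contradicting Lemma 2(4).

Hence $P^kg$ converges uniformly for every continuous $g$. For $x\in A$, the limit of $P^k(x,\cdot)$ is a stationary law on $A$, and so equals $\pi$. Since $K$ is compact, this uniform weak convergence gives part 3. ∎

### A.5 The Facts about Gradient Flows

Fact (F3) is the inclination lemma applied to the time-one map (Palis and de Melo 1982, Chapter 2).

For (F2), the stable manifold theorem represents the local stable manifold as a $C^1$ graph over $E_s^\perp$, tangent to that space at $s$. Let $\zeta_s$ be the displacement from this graph along $E_s$. An orbit starting very near $s$ but off the graph leaves a fixed small ball around $s$. In doing so it lowers $f$ by a fixed amount, and so cannot converge to $s$.

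For (F1), use induction over the finitely many values of $f(s)$, where $s=\omega(x)$. Suppose $y_l\to x$ and $s\not\succeq\omega(y_l)$ for every $l$. The orbits of the $y_l$ pass through points converging to $s$. They then first leave a fixed small ball around $s$ at points $z_l$, after times tending to infinity.

A limit point $z$ of the $z_l$ has its entire backward orbit in the closed ball, so $s\to\omega(z)$. By induction, $\omega(z)\succeq\omega(z_l)=\omega(y_l)$ along a subsequence. This gives $s\succeq\omega(y_l)$, a contradiction. ∎
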